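# Random, dense distributional shifts are twin studies: causal inference under hidden confounding from two datasets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods that draw causal conclusions from a few heterogeneous datasets usually need part of the data-generating process to stay fixed. Dense shifts leave nothing fixed and are usually treated as noise. We show that they reveal hidden variables. Suppose that the population and each causal mechanism receive independent random, dense perturbations of generic strengths. For continuous variables, the difference between two datasets then consistently estimates the joint law of *twins*, two units that agree on all hidden variables. This yields the causal graph and a weighted average effect of every variable on every other, under arbitrary measurable mechanisms and hidden confounding. For a treatment of any type, we give a closed-form estimator, a confidence set, and a sharp condition for identification. Finally, under a stronger resolution condition, $K$ datasets estimate the law of $K$ identical siblings. As $K$ grows, these laws determine the interventional distributions.

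## 1 Introduction

Two datasets on the same variables rarely have the same distribution. Consider two hospitals that record a treatment and an outcome. They differ in their patients, in their prescribing habits, and in the care that follows. In both, treatment depends on patient characteristics that nobody recorded. Does the discrepancy between the hospitals say anything about the effect of the treatment?

For *sparse* shifts it often does, because a mechanism that stays invariant can be isolated (Peters et al., 2016). For *dense* shifts, Jeong and Rothenhäusler (2024) propose a model in which many small regions of the sample space are reweighted at random. They observe that test functions then behave like replicates, so a single shift suffices to estimate its own strength. In their model all parts of the distribution shift equally. They note that invariant representations may fail to exist, and they leave hybrids of sparse and dense shifts open.

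In this paper, we apply their perturbation to each causal mechanism separately, each with its own strength. Zero strengths give sparse shifts, and equal strengths on a complete graph give their limit theory. In between, the test functions turn out to replicate a much richer object than a strength parameter: a study of pairs matched on everything, including what was not measured.

### 1.1 Summary of contributions

First, we show that the covariance of the shift is a signed mixture of twin laws (Theorem 1). One pair of datasets estimates this mixture and, for continuous variables, each of its components (Theorem 2).

Next, we turn to causal inference. Let $\hat\Delta[\phi]$ be the difference between the sample means of $\phi$ in the two datasets, and let $B$ range over fine strata of a covariate. For a treatment $A$ and an outcome $Y$, put

$$
\hat\tau=\frac{\sum_B\big(\hat\Delta[1_B]\,\hat\Delta[1_BAY]-\hat\Delta[1_BA]\,\hat\Delta[1_BY]\big)}{\sum_B\big(\hat\Delta[1_B]\,\hat\Delta[1_BA^2]-\hat\Delta[1_BA]^2\big)}. \tag{1}
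$$

This is a stratified estimator in the style of Mantel and Haenszel (1959), applied to the difference of two empirical distributions. It converges to the effect adjusted for *all* confounders, observed and hidden, whenever the population and the treatment assignment shift with different strengths (Theorem 3).

The graph is equally simple to read off. After rescaling, the squared distance between the two histograms of a variable converges to the strength of its mechanism. For a pair of variables, it converges to the strength of the child if there is an edge, and to zero otherwise. Hidden confounding does not affect these limits (Theorem 4).

Finally, we show that products of $K$ contrasts between $K$ datasets estimate the law of $K$ siblings (Theorem 5). This leads to unweighted effects.

Section 2 introduces the model and the twin laws. Section 3 treats two datasets, Section 4 treats more, and Section 5 discusses limitations. Proofs are in the Appendix.

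### 1.2 Related work

The random perturbation model is due to Jeong and Rothenhäusler (2022, 2024). Jin et al. (2025) perturb observed and hidden covariates while keeping a randomized treatment fixed. Jin and Rothenhäusler (2026) combine the model with a deterministic covariate shift. These papers treat the random shift as a source of variance. We use it for identification.

Existing identification results with few environments restrict the mechanisms. The causal Dantzig (Rothenhäusler et al., 2019) needs a linear model with an invariant outcome equation. BackShift (Rothenhäusler et al., 2015) needs linearity and three environments. Kivva et al. (2025) use two environments of a linear model in which a single component changes. Montagna and Locatello (2026) identify nonlinear graphs from three environments, assuming invariant, invertible structural functions and no hidden confounding. Schur et al. (2026) let the outcome mechanism change, provided that the change determines the confounding bias. Our assumptions are not nested with these. We restrict the law of the shift, and in return need no invariance, functional form or faithfulness.

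Independent random mechanisms have been used with many environments to learn graphs (Guo et al., 2023) and to detect confounding (Karlsson and Krijthe, 2023). If the population does not shift, (1) is essentially a many-instruments estimator, justified as in Kolesár et al. (2015). Identification from unequal variances appears in Rigobon (2003), and the idea that hidden covariates behave like observed ones in Altonji et al. (2005). Hoderlein and White (2012) study what actual repeated observations of a unit identify. In our setting no unit is observed twice.

Several tools are borrowed. Our statistics are quadratic variations in the sense of Baxter (1956). The coefficients $c_S$ and $\gamma(R)$ below are weighted versions of the standard and characteristic imsets (Studený et al., 2010). Section 4 uses the cumulant formula of Good (1975) and tree bounds of the kind studied by Féray (2018).

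## 2 Distributional uncertainty with hidden variables

Let $\mathcal G$ be a directed acyclic graph on $[d]=\{1,\dots,d\}$, with parent sets $\mathrm{pa}(j)$ and families $\mathrm{fa}(j)=\mathrm{pa}(j)\cup\{j\}$. We number the nodes in a causal order, which the analyst need not know. Under the reference distribution $\mathbb P^0$, the vector $e=(U,e_1,\dots,e_d)$ is uniform on $[0,1]^{d+1}$, and

$$
V_j=f_j(Z_j,e_j),\qquad Z_j=(U,V_{\mathrm{pa}(j)}),
$$

for arbitrary real Borel functions $f_j$. The variable $U$ collects all baseline characteristics of a unit and may affect every $V_j$. Taking it uniform is no restriction, since any atomless law on a Polish space can be coded one-to-one by a uniform variable. We observe $D=(X,V_1,\dots,V_d)$. The covariate vector $X$, also written $V_0$, is a Borel function of $U$ whose law has no atoms.

We perturb the population, called mechanism $0$, and the mechanisms $1,\dots,d$. Let $m=ab$. Each mechanism has $m$ *cells* of probability $1/m$, arranged in *rows*.

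- Mechanism $0$ has a single row. Its cells are the $m$ equal intervals of $U$.
- For $j\ge1$, fix a Borel map $\iota_j$, one-to-one off a null set, such that $\iota_j(Z_j)$ is uniform. If $j$ has no parents, take $\iota_j(U)=U$. The rows are the $a$ equal intervals of $\iota_j(Z_j)$. Each row is cut into cells by the $b$ equal intervals of $e_j$.

The datasets are generated in two steps.

1. Each cell $c$ of each mechanism receives an independent weight vector $(W_c^1,\dots,W_c^K)$, whose law depends only on the mechanism. The weights have mean one and lie in a fixed compact subset of $(0,\infty)$. Let $\rho_j^k(e)$ be the $k$-th weight of the cell of mechanism $j$ that contains $e$, divided by the average of these weights over its row. Let $\mathbb P^k$ have density $\rho^k=\prod_{j=0}^d\rho_j^k$.
2. Given the weights, we draw independent samples of $D$, of size $n$, from $\mathbb P^1,\dots,\mathbb P^K$.

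Under $\mathbb P^k$, the conditional density of $e_j$ given the earlier variables is $\rho_j^k$, which depends on them only through $Z_j$. So $\mathbb P^k$ is a causal model on $\mathcal G$ with perturbed mechanisms. We let $a,b\to\infty$ and $m/n\to0$.

Until Section 4 we take $K=2$. The two weights of a cell may be correlated, and one may be constant. The *strength* of mechanism $j$ is $\delta_j=\mathrm{Var}(W^1_c-W^2_c)$ for any of its cells $c$.

**Notation.** We write $\mathbb E^0$ and $\|\cdot\|$ for the expectation and the $L^2$ norm under $\mathbb P^0$. The symbols $E$ and $P$ refer to the weights and the samples together. The sample mean in dataset $k$ is $\hat{\mathbb E}^k$, and $\hat\Delta=\hat{\mathbb E}^1-\hat{\mathbb E}^2$. Constants $C$ do not depend on $m$, $n$ or the strata.

For $S\subseteq[d]$, the *twin law* $T_S$ is the law of two units $(D,D')$ that share $(U,V_S)$ and are conditionally independent given it:

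$$
T_S(\phi\otimes\psi)=\mathbb E^0\big[\,\mathbb E^0[\phi\mid U,V_S]\;\mathbb E^0[\psi\mid U,V_S]\,\big].
$$

Twin laws are not determined by the law of $D$. With $\mathrm{fa}(0)=\emptyset$, define

$$
\Gamma=\delta_0T_\emptyset+\sum_{j=1}^d\delta_j\big(T_{\mathrm{fa}(j)}-T_{\mathrm{pa}(j)}\big)=\sum_Sc_ST_S,\qquad c_S=\sum_{j\ge0:\,\mathrm{fa}(j)=S}\delta_j-\sum_{j\ge1:\,\mathrm{pa}(j)=S}\delta_j. \tag{2}
$$

**Theorem 1 (Distributional CLT).** *For any finite family of square-integrable functions $\phi(D)$, the variables $\sqrt m\,\hat\Delta[\phi]$ converge jointly to centered Gaussians with covariance $\Gamma(\phi\otimes\psi)-\delta_0\,\mathbb E^0[\phi]\,\mathbb E^0[\psi]$.*

**Remark 1 (Equal strengths).** If $\mathcal G$ is complete and all strengths equal $\delta$, then (2) telescopes and the covariance is $\delta\,\mathrm{Cov}_{\mathbb P^0}(\phi,\psi)$. This is the limit in Jeong and Rothenhäusler (2024). The hidden variables cancel from it.

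We now estimate $\Gamma$ from one shift. For each $i\in\{0,\dots,d\}$, fix nested finite Borel partitions $\mathcal B_{i,\ell}$, $\ell\ge1$, of the range of $V_i$ that separate points, such as dyadic grids. For nonempty $R\subseteq\{0,\dots,d\}$, the *$R$-strata* are the products of sets from $\mathcal B_{i,\ell}$, $i\in R$. Put

$$
\hat Q_R(\phi,\psi)=m\sum_{R\text{-strata }B}\hat\Delta[1_B\phi]\,\hat\Delta[1_B\psi].
$$

**Assumption 1 (Strata are coarser than cells).** The level $\ell=\ell(m)$ tends to infinity. For every $j\ge0$ and $i\in\{0\}\cup\mathrm{fa}(j)$, two independent draws from a randomly chosen cell of mechanism $j$ have $V_i$ in the same set of $\mathcal B_{i,\ell}$, with probability tending to one. For $j\ge1$, the same holds for rows, with $\mathrm{pa}(j)$ in place of $\mathrm{fa}(j)$.

This only restricts the tuning parameter. By Lemma 2 in the Appendix, it holds in every model if $\ell(m)$ grows slowly enough.

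**Assumption 2 (Continuous variables).** Given $U$, the vector $(V_1,\dots,V_d)$ has a Lebesgue density.

**Theorem 2 (One shift is a twin study).** *Let Assumption 1 hold and let $\phi,\psi$ be bounded. Then $\hat Q_{\{0\}}(\phi,\psi)\to\Gamma(\phi\otimes\psi)$ in probability. If Assumption 2 also holds, then for all nonempty $R\subseteq\{0,\dots,d\}$ and all $S\subseteq[d]$,*

$$
\hat Q_R(\phi,\psi)\xrightarrow{p}\sum_{S'\supseteq R\setminus\{0\}}c_{S'}T_{S'}(\phi\otimes\psi), \tag{3}
$$

$$
\sum_{R:\,S\subseteq R\subseteq[d]}(-1)^{|R\setminus S|}\,\hat Q_{R\cup\{0\}}(\phi,\psi)\xrightarrow{p}c_S\,T_S(\phi\otimes\psi). \tag{4}
$$

*In particular, if $c_S\neq0$, dividing the left side of (4) by its value at $\phi=\psi=1$ estimates $T_S(\phi\otimes\psi)$ consistently.*

**Remark 2 (Why twins appear).** Squaring a contrast produces a sum over pairs of units. A pair contributes on average only if the weights of its members are correlated. To leading order, this happens when they have nearly the same inputs to some mechanism, including the hidden ones. Under Assumption 2, twins drawn from $T_S$ have $V_i=V_i'$ exactly for $i\in S$, so the components of $\Gamma$ can be separated.

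## 3 Causal inference from two datasets

The procedures in this section do not require knowledge of $m$, the strengths, or the cells.

Let $D(v)$ and $V_l(v)$ denote the potential outcomes when $V_j$ is set to $v$. Let $V_j'=f_j(Z_j,e_j')$ be a second treatment for the same unit, drawn with fresh noise. For bounded variables, define

$$
\tau_{jl}=\frac{\mathbb E^0\big[(V_j-V_j')\,(V_l(V_j)-V_l(V_j'))\big]}{\mathbb E^0\big[(V_j-V_j')^2\big]}=\frac{\mathbb E^0\,\mathrm{Cov}(V_j,V_l\mid Z_j)}{\mathbb E^0\,\mathrm{Var}(V_j\mid Z_j)}. \tag{5}
$$

The second equality follows by conditioning on all coordinates of $e$ except $e_j$. The first expression is an average of unit-level causal slopes with nonnegative weights. If every $f_i$ is a fixed linear function of the parents plus an arbitrary function of $(U,e_i)$, then $\tau_{jl}$ is the total effect.

### 3.1 Inference for a treatment effect

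Let $d=2$, with the edge $A=V_1\to Y=V_2$, and write $\tau=\tau_{12}$. The variables are bounded and may be discrete. We assume $\mathbb E^0\,\mathrm{Var}(A\mid U)>0$. For binary $A$ with propensity $\pi=\mathbb P^0(A=1\mid U)$,

$$
\tau=\frac{\mathbb E^0[\pi(1-\pi)(Y(1)-Y(0))]}{\mathbb E^0[\pi(1-\pi)]}.
$$

This is the overlap-weighted effect (Li et al., 2018) that one would estimate if $U$ were observed. Let $N_B$ and $M_B$ be the summands in the numerator and the denominator of (1), where $B$ ranges over the $L$ strata of $X$.

**Theorem 3.**

1. *If $\delta_0\ne\delta_1$ and Assumption 1 holds, then $\hat\tau\to\tau$ in probability, for any $\delta_2$.*
2. *Suppose that all strengths are positive, that $\mathrm{Var}_{\mathbb P^0}(Y\mid X,A)>0$ almost surely, and that each stratum has probability at most $C/L$. Then the set*
$$
\mathcal C=\Big\{t:\ \Big|\sum_B(N_B-tM_B)\Big|\le z_{1-\alpha/2}\Big(\sum_B(N_B-tM_B)^2\Big)^{1/2}\Big\}
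$$
*satisfies $\liminf_{\ell\to\infty}\liminf_{m\to\infty}P(\tau\in\mathcal C)\ge1-\alpha$, even if $\delta_0=\delta_1$.*
3. *If $\delta_0=\delta_1$, there is another model with the same reference law of $D$ and the same limit in Theorem 1, in which $A$ is unconfounded given $X$.*

The condition $\delta_0\ne\delta_1$ is therefore sharp for identification from the Gaussian limit.

**Remark 3 (No instrument is needed).** Part 1 covers the case $\delta_1=0<\delta_0$. There the assignment rule is identical in the two datasets, and the difference in treatment frequencies is caused entirely by the confounders.

### 3.2 The causal graph and all effects

By (2) and (3), for nonempty $R\subseteq[d]$,

$$
\hat Q_R(1,1)\xrightarrow{p}\gamma(R):=\sum_{j=1}^d\delta_j\,1\{j\in R\subseteq\mathrm{fa}(j)\}. \tag{6}
$$

The left side is $m$ times the squared distance between the two histograms of $V_R$. Define $\hat{\mathcal G}$ as follows. For each pair $i,j$, declare no edge, $i\to j$, or $j\to i$, according to whether $\hat Q_{\{i,j\}}(1,1)$ is closest to $0$, $\hat Q_{\{j\}}(1,1)$, or $\hat Q_{\{i\}}(1,1)$.

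Call $\delta_0,\dots,\delta_d$ *generic* if none of them is the sum of a possibly empty subset of the others. An edge $i\to j$ is *covered* if $\mathrm{pa}(j)=\mathrm{fa}(i)$.

**Theorem 4.** *Let Assumptions 1 and 2 hold.*

1. *If the strengths are generic, then $P(\hat{\mathcal G}=\mathcal G)\to1$, and (4) consistently estimates $T_{\mathrm{pa}(j)}$ and $T_{\mathrm{fa}(j)}$ for every $j$. For bounded variables, it therefore consistently estimates every $\tau_{jl}$.*
2. *Suppose only that $\delta_1,\dots,\delta_d>0$. Then $\gamma$ determines $\mathcal G$ up to successive reversals of covered edges whose endpoints have equal strength. Each such reversal is realized by a model with the same reference law of $D$ and the same limit in Theorem 1.*
3. *Let $\nu$ be a probability measure on $\mathbb R$, let $\beta(D)$ be square-integrable, and put $F_t=\beta\,1\{V_j\le t\}-\nu(-\infty,t]$. If $T_{\mathrm{pa}(j)}(F_t\otimes F_t)=0$ for all $t$, then for every bounded $\phi$,*
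$$
\int\mathbb E^0[\phi(D(v))]\,\nu(dv)=T_{\mathrm{fa}(j)}(\beta\otimes\phi).
$$

**Remark 4 (A checkable bridge condition).** Part 3 gives the entire distribution under an intervention, if a suitable $\beta$ exists. The function $\beta$ plays the role of a treatment bridge in proximal inference (Cui et al., 2024). Here the condition on $\beta$ is itself identified, by part 1.

**Remark 5 (Faithfulness).** An edge $i\to j$ means that $V_i$ is an input of the perturbed mechanism $j$. It is detected even if its effect cancels or vanishes under $\mathbb P^0$.

## 4 More than two datasets

Higher cumulants of the shift contain more information than its Gaussian limit. Let $K\ge2$, and let the weights be independent and identically distributed across datasets. Let $\kappa_K$ be the $K$-th cumulant of a population weight. With $\omega$ a primitive $K$-th root of unity, put

$$
\hat\Delta_K=\sum_{k=1}^K\omega^k\,\hat{\mathbb E}^k,\qquad \hat Q^{(K)}(\phi_1,\dots,\phi_K)=m^{K-1}\sum_B\prod_{l=1}^K\hat\Delta_K[1_B\phi_l],
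$$

where $B$ ranges over strata of $X$.

**Assumption 3 (Fine strata).** There are $L\le m$ strata, each of probability at most $C/L$, with $m^{K-2}/L^{K-1}\to0$ and $n\ge mL$. Two independent values of $U$ from a randomly chosen one of the $a$ equal intervals have $X$ in the same stratum, with probability tending to one.

For example, let $U$ interleave the binary digits of $d_X$ observed and $d_H$ hidden uniform coordinates, and let $b=m^{o(1)}$. Dyadic cubes then give $L=m^{d_X/(d_X+d_H)-o(1)}$, which allows every $K<2+d_X/d_H$. If $X$ consists of a density-one set of the digits of $U$, every $K$ is allowed.

Call $\phi_1,\dots,\phi_K$ *separated* if for each $i\in[d]$ there are disjoint Borel sets $J_{i1},\dots,J_{iK}$ such that $\phi_l$ vanishes unless $V_i\in J_{il}$.

**Theorem 5 ($K$ datasets are a study of $K$ siblings).** *Let Assumption 3 hold and let $\phi_1,\dots,\phi_K$ be bounded. Suppose that either (a) only the population is perturbed, or (b) Assumption 2 holds and the $\phi_l$ are separated. Then*

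$$
\hat Q^{(K)}(\phi_1,\dots,\phi_K)\xrightarrow{p}\lambda_K\,\mathbb E^0\Big[\prod_{l=1}^K\mathbb E^0[\phi_l\mid U]\Big]. \tag{7}
$$

*In case (a), $\lambda_K=K\kappa_K$. In case (b), $\lambda_K-K\kappa_K$ depends only on the lower cumulants of the population weights and on the weight laws of the parentless nodes. So $\lambda_K\neq0$ for all but one value of $\kappa_K$.*

**Corollary 1 (Unweighted effects).**

1. *In case (a), consider the setting of Section 3.1 with binary $A$, $|Y|\le1$, $\epsilon\le\pi\le1-\epsilon$ and $\kappa_K\ne0$. There is an estimator that converges in probability to a number within $2(1-\epsilon)^K$ of $\mathbb E^0[Y(1)-Y(0)]$.*
2. *In case (b), suppose that $\lambda_K\ne0$ for infinitely many $K$. Then $\mathcal G$ and the right sides of (7) determine the law of $D$ under the intervention $V_j\sim\nu$, for every $j$ and every $\nu$ that is almost surely absolutely continuous with respect to the law of $V_j$ given $Z_j$.*

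## 5 Discussion

A dense shift removes the invariances on which causal inference from heterogeneous data usually relies. When the mechanisms shift independently and with different strengths, it also supplies pairs matched on the hidden variables. Two datasets then give the graph and weighted effects, and further datasets give access to unweighted ones.

These conclusions depend on the shift model. The perturbations of different mechanisms must be independent, and they must be fine-grained in the hidden variables. An additional random shift acting on $X$ alone would contribute pairs matched only on $X$, and would bias $\hat\tau$. Large systematic shifts are not covered. We have not assessed the model on real data.

Three technical limits remain. We give no data-driven choice of $\ell$. The coverage statement takes $m\to\infty$ before $\ell\to\infty$, and the two non-identifiability statements concern the Gaussian limit. Finally, we do not know whether the threshold on $L$ in Assumption 3 is necessary.

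## References

Altonji, J., Elder, T. and Taber, C. (2005). Selection on observed and unobserved variables. *Journal of Political Economy*.

Baxter, G. (1956). A strong limit theorem for Gaussian processes. *Proceedings of the AMS*.

Chickering, D. M. (1995). A transformational characterization of equivalent Bayesian network structures. *UAI*.

Cui, Y., Pu, H., Shi, X., Miao, W. and Tchetgen Tchetgen, E. (2024). Semiparametric proximal causal inference. *JASA*.

Féray, V. (2018). Weighted dependency graphs. *Electronic Journal of Probability*.

Good, I. J. (1975). A new formula for cumulants. *Mathematical Proceedings of the Cambridge Philosophical Society*.

Guo, S., Tóth, V., Schölkopf, B. and Huszár, F. (2023). Causal de Finetti. *NeurIPS*.

Hoderlein, S. and White, H. (2012). Nonparametric identification in nonseparable panel data models with generalized fixed effects. *Journal of Econometrics*.

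Jeong, Y. and Rothenhäusler, D. (2022). Calibrated inference. arXiv:2202.11886.

Jeong, Y. and Rothenhäusler, D. (2024). Out-of-distribution generalization under random, dense distributional shifts. arXiv:2404.18370.

Jin, Y., Egami, N. and Rothenhäusler, D. (2025). Beyond reweighting: on the predictive role of covariate shift in effect generalization. *PNAS*.

Jin, Y. and Rothenhäusler, D. (2026). Augmented inverse hybrid weighting. arXiv:2608.00701.

Karlsson, R. and Krijthe, J. (2023). Detecting hidden confounding in observational data using multiple environments. *NeurIPS*.

Kivva, Y., Akbari, S., Salehkaleybar, S. and Kiyavash, N. (2025). Causal effect identification in heterogeneous environments from higher-order moments. arXiv:2506.11756.

Kolesár, M., Chetty, R., Friedman, J., Glaeser, E. and Imbens, G. (2015). Identification and inference with many invalid instruments. *Journal of Business & Economic Statistics*.

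Leonov, V. P. and Shiryaev, A. N. (1959). On a method of calculation of semi-invariants. *Theory of Probability and its Applications*.

Li, F., Morgan, K. L. and Zaslavsky, A. (2018). Balancing covariates via propensity score weighting. *JASA*.

Mantel, N. and Haenszel, W. (1959). Statistical aspects of the analysis of data from retrospective studies of disease. *Journal of the National Cancer Institute*.

Montagna, F. and Locatello, F. (2026). Causal learning with the invariance principle. arXiv:2605.13589.

Peters, J., Bühlmann, P. and Meinshausen, N. (2016). Causal inference by using invariant prediction. *JRSS B*.

Rigobon, R. (2003). Identification through heteroskedasticity. *Review of Economics and Statistics*.

Rothenhäusler, D., Bühlmann, P. and Meinshausen, N. (2019). Causal Dantzig. *Annals of Statistics*.

Rothenhäusler, D., Heinze, C., Peters, J. and Meinshausen, N. (2015). BackShift: learning causal cyclic graphs from unknown shift interventions. *NeurIPS*.

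Schur, F., Kühne, L., von Kügelgen, J. and Peters, J. (2026). Outstrumental variable regression. arXiv:2611.00266.

Studený, M., Hemmecke, R. and Lindner, S. (2010). Characteristic imset: a simple algebraic representative of a Bayesian network structure. *PGM*.

# Appendix

## A Proof of Theorem 1

Put $b_0=m$ and $b_j=b$ for $j\ge1$, so that a row of mechanism $j$ has $b_j$ cells. Let $\Pi_j\phi$ be the cell average of $\phi$ minus its row average, for mechanism $j$. This is an orthogonal projection. Define

$$
\Lambda[\phi]=m^{-1/2}\sum_{j=0}^d\ \sum_{\text{cells }c\text{ of }j}(W_c^1-W_c^2)\,(\Pi_j\phi)(c).
$$

### A.1 Auxiliary lemmas

**Lemma 1.** *For square-integrable $\phi$, $E\big(\sqrt m\,\hat\Delta[\phi]-\Lambda[\phi]\big)^2\le C\,(1/b+m/n)\,\|\phi\|^2$, with $C$ independent of $\phi$.*

*Proof.* Fix $k$ and put $\xi_j=\rho_j^k-1$. The values of $\xi_j$ in a row are bounded, exchangeable, and sum to zero. Different rows are independent. Hence $E\xi_j(e)=0$ and

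$$
|E\,\xi_j(e)\xi_j(e')|\le C\,\Theta_j(e,e'),\qquad \Theta_j=1\{\text{same cell}\}+b_j^{-1}1\{\text{same row}\}.
$$

In particular $E\rho^k=1$, so the sampling error of $\hat{\mathbb E}^k[\phi]$ has second moment at most $\|\phi\|^2/n$. It remains to treat the terms of

$$
\int\phi\,(\rho^k-1)=\sum_{J\ne\emptyset}\int\phi\prod_{j\in J}\xi_j.
$$

Suppose that $J$ contains two indices $i<j$. We have $\int\Theta_j\,de_j'\le2/b$. The kernel $\Theta_i$ does not depend on $e_j'$, and $\int\Theta_i\,de'=2/m$. Every kernel is at most $2$. So the product of the kernels over $J$ has integral at most $C/(mb)$ in $e'$, for every $e$. By independence of the mechanisms, symmetry, and $2|\phi(e)\phi(e')|\le\phi(e)^2+\phi(e')^2$, the term indexed by $J$ has second moment at most $C\|\phi\|^2/(mb)$.

Now let $J=\{j\}$. Consider one row, with weights $W_s$ and cell integrals $x_s$ of $\phi$, and let bars denote row averages. The row contributes $\Xi/\bar W$, where $\Xi=\sum_s(W_s-1)(x_s-\bar x)$. Both $\Xi/\bar W$ and $\Xi$ have mean zero, and

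$$
E(\Xi/\bar W-\Xi)^2\le C\,(E\,\Xi^4)^{1/2}\big(E(\bar W-1)^4\big)^{1/2}\le\frac C{b_j}\sum_sx_s^2 .
$$

The rows are independent, and the sum of $x_s^2$ over all cells is at most $\|\phi\|^2/m$. Replacing $\Xi/\bar W$ by $\Xi$ in all rows therefore costs at most $C\|\phi\|^2/(mb)$ in second moment. Finally, $x_s-\bar x=(\Pi_j\phi)(s)/m$. Subtracting the expansions for $k=1,2$ gives the claim. ∎

Let $T_j^{\rm cell}$ be the law of a uniform point together with a fresh draw from its cell of mechanism $j$. Define $T_j^{\rm row}$ likewise. Then

$$
E\,\Lambda[\phi]\Lambda[\psi]=\sum_{j=0}^d\delta_j\langle\Pi_j\phi,\Pi_j\psi\rangle=\sum_{j=0}^d\delta_j\,(T_j^{\rm cell}-T_j^{\rm row})(\phi\otimes\psi). \tag{8}
$$

The law $T_0^{\rm row}$ is that of two independent points.

**Lemma 2.** *For square-integrable $\phi(D),\psi(D)$, we have $T_j^{\rm cell}(\phi\otimes\psi)\to T_{\mathrm{fa}(j)}(\phi\otimes\psi)$ for $j\ge0$, and $T_j^{\rm row}(\phi\otimes\psi)\to T_{\mathrm{pa}(j)}(\phi\otimes\psi)$ for $j\ge1$.*

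*Proof.* Averages of an $L^2$ function over a grid with vanishing mesh converge to that function in $L^2$. This settles $j=0$. For $j\ge1$, the pair $(\iota_j(Z_j),e_j)$ is uniform on the square. So the row averages of $\phi$ converge to $\mathbb E^0[\phi\mid Z_j]$, and the cell averages to $\mathbb E^0[\phi\mid Z_j,e_j]$. The noise $e_j$ is independent of the other coordinates of $e$ and affects $D$ only through $V_j$. Hence

$$
\mathbb E^0[\phi\mid Z_j,e_j]=g(Z_j,V_j)=\mathbb E^0[\phi\mid Z_j,V_j],\qquad g(z,v)=\mathbb E^0[\phi(D(v))\mid Z_j=z]. \tag{9}
$$

Taking inner products proves the lemma. ∎

### A.2 Conclusion of the proof

By Lemma 1 and the Cramér–Wold device, it suffices to consider a single $\Lambda[\phi]$. This is a linear form in independent, bounded, centered variables. Its coefficients are at most $2\max_c\|1_c\phi\|$ in absolute value, which tends to zero. Its variance converges to the stated limit by (8) and Lemma 2. Lindeberg's theorem applies. ∎

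## B Proof of Theorem 2

Let $q=\sum_B\mathbb P^0(B)^2$ be the probability that two independent units share an $R$-stratum. In all cases considered, $V_R$ has no atoms, so $q\to0$.

Put $Q=\sum_B\Lambda[1_B\phi]\Lambda[1_B\psi]$. Since $\sum_B\|1_B\phi\|^2=\|\phi\|^2$, Lemma 1, (8) and the Cauchy–Schwarz inequality give

$$
E|\hat Q_R-Q|\le C(1/b+m/n)^{1/2}.
$$

Write $\Lambda[\phi]=\zeta^\top\mathcal A\phi$, where $\zeta_c=W_c^1-W_c^2$ and the linear map $\mathcal A$ has norm at most $\sqrt{d+1}$. Then $Q=\zeta^\top\mathcal AH\mathcal A^*\zeta$ with $H=\sum_B(1_B\phi)\otimes(1_B\psi)$. A quadratic form in independent, bounded, centered variables has variance at most a constant times the squared Frobenius norm of its matrix. Therefore

$$
\mathrm{Var}(Q)\le C\|H\|_{\rm HS}^2=C\sum_B\|1_B\phi\|^2\|1_B\psi\|^2\le Cq .
$$

By (8),

$$
EQ=\sum_j\delta_j\,(T_j^{\rm cell}-T_j^{\rm row})\big(\phi\otimes\psi\cdot1\{\text{same }R\text{-stratum}\}\big).
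$$

The term with $T_0^{\rm row}$ is $O(q)$. Each other law converges to some $T_S$ in the sense of Lemma 2. If $R\setminus\{0\}\subseteq S$, the indicator equals one with probability tending to one, by Assumption 1. The integral then tends to $T_S(\phi\otimes\psi)$. This covers all terms when $R=\{0\}$.

Otherwise, choose $i\in R\setminus(S\cup\{0\})$ and fix $\ell_0$. By nestedness and Lemma 2, the limit superior of the probability of a common stratum is at most the $T_S$-probability that $V_i$ and $V_i'$ lie in the same set of $\mathcal B_{i,\ell_0}$. As $\ell_0\to\infty$, this decreases to $T_S(V_i=V_i')$, which is zero by Assumption 2. This proves (3), and Möbius inversion gives (4). ∎

## C Proof of Theorem 3

Here

$$
\Gamma=(\delta_0-\delta_1)T_\emptyset+(\delta_1-\delta_2)T_{\{1\}}+\delta_2T_{\{1,2\}}.
$$

Under the last two laws $A=A'$. So for any bounded $\psi(D)$,

$$
\Gamma(1\otimes A\psi-A\otimes\psi)=(\delta_0-\delta_1)\,\mathbb E^0\,\mathrm{Cov}(A,\psi\mid U). \tag{10}
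$$

*Part 1.* Apply Theorem 2 and (10) with $\psi=Y$ and $\psi=A$, and take the ratio.

*Part 2.* The quantity $\Gamma(\phi\otimes\phi)$ is the sum of the squared norms of the three martingale differences of $\phi$ along $U,A,Y$, weighted by $\delta_0,\delta_1,\delta_2$. Viewed as an operator on functions of $D$, $\Gamma$ therefore lies between $\min_j\delta_j$ and $\max_j\delta_j$ times the identity.

Let $\mathbb G^\circ$ be a centered Gaussian process with covariance $\Gamma$. Since $\Gamma(\phi\otimes1)=\delta_0\mathbb E^0[\phi]$, the limit in Theorem 1 is $\mathbb G[\phi]=\mathbb G^\circ[\phi]-\mathbb E^0[\phi]\,\mathbb G^\circ[1]$. Put $\tilde Y=Y-\tau A$. For fixed $\ell$, the variables $m(N_B-\tau M_B)$ converge jointly to

$$
F_B=\mathbb G[1_B]\,\mathbb G[1_BA\tilde Y]-\mathbb G[1_BA]\,\mathbb G[1_B\tilde Y].
$$

Define $F_B^\circ$ in the same way from $\mathbb G^\circ$. All twins share $X$, so the $F_B^\circ$ are independent. By (10), $\sum_BEF_B^\circ=0$. Gaussian moment bounds give $E(F_B^\circ)^4\le C/L^4$.

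We next bound $s^2=\sum_B\mathrm{Var}(F_B^\circ)$ from below. The quadratic form $F_B^\circ$ has the symmetric kernel $H_B=\frac12(A-A')(\tilde Y-\tilde Y')$ on $B\times B$. Its variance is

$$
2\|\Gamma^{1/2}H_B\Gamma^{1/2}\|_{\rm HS}^2\ge2(\min_j\delta_j)^2\,\mathbb P^0(B)^2v_B,
$$

where $v_B$ is the mean square of the kernel for two independent units from $B$. By Cauchy–Schwarz,

$$
Ls^2\ge2(\min_j\delta_j)^2\Big(\sum_B\mathbb P^0(B)\sqrt{v_B}\Big)^2.
$$

The number $v_B$ is a polynomial in the moments of $(A,\tilde Y)$ given $B$. By martingale convergence, the last sum tends to $\mathbb E^0\sqrt{v(X)}$ as $\ell\to\infty$, where $v(X)$ is the same mean square for two units that are independent given a common $X$. This limit is positive, because $A\ne A'$ with positive probability and $\mathrm{Var}(Y\mid X,A)>0$. So $Ls^2$ is eventually bounded away from zero.

Lyapunov's theorem now gives $\sum_BF_B^\circ/s\to N(0,1)$. Chebyshev's inequality gives $\sum_B(F_B^\circ)^2\ge s^2-O_P(L^{-3/2})$. Moreover,

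$$
F_B-F_B^\circ=\mathbb G^\circ[1]\,\mathbb G^\circ[\chi_B]+O(L^{-2})\,\mathbb G^\circ[1]^2
$$

for deterministic functions $\chi_B$ with $|\chi_B|\le C\,1_B/L$. Both the sum and the Euclidean norm of these differences are therefore $O_P(1/L)=o_P(s)$. It follows that the event $|\sum_BF_B|<z_{1-\alpha/2}(\sum_BF_B^2)^{1/2}$ has probability at least $1-\alpha-o(1)$ as $\ell\to\infty$. This event is open, so the portmanteau theorem at fixed $\ell$ completes the argument.

*Part 3.* Let $h(x,t,\cdot)$ be the quantile function of $U$ given $(X,A)=(x,t)$. In the new model, the baseline variable $U^*$ codes the pair $(X,U')$, with $U'$ uniform and independent of $X$. Draw $A^*$ from the law of $A$ given $X$, independently of $U'$, and set

$$
Y^*=f_2\big(h(X,A^*,U'),A^*,e_2\big).
$$

Keep the same weight laws. The treatment is unconfounded given $X$. The vector $(h(X,A^*,U'),X,A^*,Y^*)$ has the law of $(U,X,A,Y)$. The conditional law of $(X,A^*,Y^*)$ given $(U^*,A^*)$ is the original conditional law of $D$ given $(U,A)$, evaluated at $(h(X,A^*,U'),A^*)$. So the law of $D$ and the twin laws $T_{\{1\}}$ and $T_{\{1,2\}}$ are unchanged. Since $\delta_0=\delta_1$, so is $\Gamma$. ∎

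## D Proof of Theorem 4

*Part 1.* By (6), $\gamma(\{j\})=\delta_j$. Also, $\gamma(\{i,j\})$ equals $\delta_j$ if $i\to j$, equals $\delta_i$ if $j\to i$, and is zero otherwise. Generic strengths are positive and distinct, so $\hat{\mathcal G}$ is consistent.

By acyclicity, at most one $i$ has $\mathrm{fa}(i)=S$, and this $i$ does not appear in the second sum defining $c_S$. Genericity thus gives $c_S\ne0$ whenever $S$ is a family or a parent set, and Theorem 2 applies. The numerator in the last expression of (5) is $T_{\mathrm{pa}(j)}(1\otimes V_jV_l-V_j\otimes V_l)$, and the denominator is the case $l=j$.

*Part 2.* The function $\gamma$ determines $\delta_1,\dots,\delta_d$, the adjacencies, and the direction of each edge whose endpoints have different strengths. If $i$ and $j$ are nonadjacent, then $\gamma(\{i,j,l\})>0$ exactly when $i\to l\leftarrow j$. So two graphs with the same $\gamma$ have the same adjacencies and v-structures.

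Chickering (1995, Theorem 2) shows that two such graphs are connected by a sequence of covered reversals that reverses each differently oriented edge once and no other edge. Here all of those edges have endpoints of equal strength.

Conversely, let $i\to j$ be covered, with $\delta_i=\delta_j$. Factor the conditional law of $(V_i,V_j)$ given $Z_i$ in the opposite order, and use conditional quantile functions as mechanisms. This gives a model on the reversed graph with the same law of $(U,V)$, and hence the same twin laws. In both models the two nodes together contribute $\delta_i(T_{\mathrm{fa}(j)}-T_{\mathrm{pa}(i)})$ to (2), with the sets taken in the original graph. So $\Gamma$ is unchanged.

*Part 3.* The hypothesis says that $\mathbb E^0[F_t\mid Z_j]=0$. Taking rational $t$ shows that the signed measure $J\mapsto\mathbb E^0[\beta\,1\{V_j\in J\}\mid Z_j]$ equals $\nu$ almost surely. With $g$ as in (9),

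$$
T_{\mathrm{fa}(j)}(\beta\otimes\phi)=\mathbb E^0[\beta\,g(Z_j,V_j)]=\int\mathbb E^0[g(Z_j,v)]\,\nu(dv)=\int\mathbb E^0[\phi(D(v))]\,\nu(dv).\qquad∎
$$

## E Proof of Theorem 5 and Corollary 1

Let $\tilde\rho_0^k(e)$ be the unnormalized population weight at $e$, and put $\tilde\rho^k=\tilde\rho_0^k\prod_{j\ge1}\rho_j^k$. For points $e^{(1)},\dots,e^{(K)}$, let $\kappa$ be the joint cumulant of $\tilde\rho^1(e^{(1)}),\dots,\tilde\rho^1(e^{(K)})$.

We use the formula of Leonov and Shiryaev (1959). It expresses a joint cumulant of several products as a sum over those partitions of all the factors whose blocks connect the products. Each summand is the product of the joint cumulants of the blocks.

### E.1 Auxiliary lemma

Take a spanning tree on $[K]$, and label each edge with some $T_j^{\rm cell}$, $j\ge0$, or some $T_j^{\rm row}$, $j\ge1$. These laws have densities $m\,1\{\text{same cell}\}$ and $a\,1\{\text{same row}\}$, which are symmetric and integrate to one in each argument. Their product over the edges is therefore a probability density, which we call a *tree law*. Under it, each point is uniform and each edge has the law of its label.

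**Lemma 3.** *The function $m^{K-1}|\kappa|$ is bounded pointwise by a constant times the sum of the densities of all tree laws. If some mechanisms are omitted from $\tilde\rho^1$, their labels can be omitted too.*

*Proof.* Fix $j\ge1$ and consider a joint cumulant of $\rho_j^1$ at no more than $K$ points. It vanishes unless the points share a row. We claim that it is $O(b^{1-r})$ if they occupy $r$ distinct cells.

Put $y=\bar W-1$ for that row. Replace $1/\bar W$ by its Taylor polynomial in $y$ of degree $2K-1$. Since $Ey^{2K}=O(b^{-K})$ and all variables are bounded, this changes the cumulant by $O(b^{-K})$. It remains to bound joint cumulants of monomials $W_sy^t$, to which we apply the Leonov–Shiryaev formula.

Consider a block that meets monomials belonging to $r'$ distinct cells. If it contains the weights of two different cells, its cumulant is zero. If it contains the weight of exactly one cell, it has at least $r'-1$ copies of $y$, each contributing a factor $1/b$. If it consists of $t\ge r'$ copies of $y$, its cumulant is $O(b^{1-t})$. In every case the cumulant is $O(b^{1-r'})$. The blocks connect all $r$ cells, so the numbers $r'-1$ sum to at least $r-1$. This proves the claim.

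Consequently, the cumulant is at most a constant times the product of $\Theta_j$ along a suitable spanning tree of its points. A joint cumulant of $\tilde\rho_0^1$ is bounded and vanishes unless its points share a cell.

Now apply the Leonov–Shiryaev formula to $\kappa$. Blocks that mix mechanisms contribute zero, and singletons contribute one. The trees of the remaining blocks together connect $[K]$. Since $\Theta_j\le2$, we may discard edges until a spanning tree remains. For $j\ge1$, $m\Theta_j$ is the sum of the cell and row densities, which gives the bound. ∎

### E.2 Proof of Theorem 5

Put $\sigma=(Lm)^{-1/2}$ and $\varepsilon^2=m^{K-2}/L^{K-1}$. Define $\tilde\Delta[\phi]=\sum_k\omega^k\int\phi\,\tilde\rho^k$, and let $\tilde Q$ be $\hat Q^{(K)}$ with $\tilde\Delta$ in place of $\hat\Delta_K$.

*Step 1: concentration.* Changing one weight of a cell $c$ of mechanism $j$ changes $\tilde\rho^k$ by at most $C\eta_c$, where $\eta_c=1_c+b_j^{-1}1_{\mathrm{row}(c)}$. We have $\int\eta_c=2/m$ and $\sum_c\eta_c=2(d+1)$. Hence $\sum_c(\int_B\eta_c)^2\le C\sigma^2$. Since $E\tilde\Delta=0$, McDiarmid's inequality shows that every fixed $L^p$ norm of $\tilde\Delta[1_B\phi_l]$ is $O(\sigma)$.

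Put $t_B=\max_l|\tilde\Delta[1_B\phi_l]|+1/m$, and note that $1/m\le\sigma$. The Efron–Stein and Cauchy–Schwarz inequalities give

$$
\mathrm{Var}(\tilde Q)\le Cm^{2K-2}\sum_cE\Big(\sum_Bt_B^{K-1}\int_B\eta_c\Big)^2\le Cm^{2K-3}\sum_B\mathbb P^0(B)\,Et_B^{2K-2}\le C\varepsilon^2 .
$$

The difference $(\hat\Delta_K-\tilde\Delta)[1_B\phi_l]$ has two sources. Normalizing the population weights contributes $O(L^{-1}m^{-1/2})$ in $L^p$. Sampling contributes $O((Ln)^{-1/2}+1/n)$, by Bernstein's inequality. Both are $O(\sigma/\sqrt L)$. By Hölder's inequality,

$$
E|\hat Q^{(K)}-\tilde Q|\le Cm^{K-1}\sqrt L\,\sigma^K=C\varepsilon .
$$

It remains to find the limit of $E\tilde Q$.

*Step 2: reduction to siblings.* A joint cumulant of order $p$ of the field $\sum_k\omega^k\tilde\rho^k$ carries the factor $\sum_k\omega^{kp}$. This is zero for $1\le p<K$ and equals $K$ for $p=K$. Thus

$$
E\tilde Q=Km^{K-1}\int F\kappa,\qquad F=1\{\text{all points share a stratum}\}\prod_l\phi_l(D^{(l)}).
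$$

Let $\mathcal R$ be the set of parentless nodes. Let $\kappa^\circ$ be the joint cumulant of $\tilde\rho_0^1\prod_{j\in\mathcal R}\rho_j^1$ at $K$ points with the given values $U^{(l)}$, placed so that no two share a cell of any $j\in\mathcal R$. By exchangeability, $\kappa^\circ$ depends only on the $U^{(l)}$.

Call a tree law *plain* if its only labels are $T_0^{\rm cell}$ and $T_j^{\rm row}$, $j\in\mathcal R$. By Lemma 3, $m^{K-1}|\kappa^\circ|$ is bounded by a constant times a sum of plain tree densities. Under a plain law, all $U^{(l)}$ lie in one of the $a$ equal intervals, and the remaining noise variables are independent and uniform.

In case (a), $\kappa=\kappa^\circ$. In case (b), $\kappa=\kappa^\circ$ on the event $\mathcal N$ that no two points share a cell of a node in $\mathcal R$ or a row of a node outside $\mathcal R$. We claim that $\{F\ne0\}\setminus\mathcal N$ has vanishing probability under every tree law.

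If the law is not plain, some edge $uv$ has a label that converges to $T_S$ with $S\ne\emptyset$. For $i\in S$, Lemma 2 shows that the probability of $\{V_i^{(u)}\in J_{iu},\,V_i^{(v)}\in J_{iv}\}$ tends to zero. Hence so does that of $\{F\ne0\}$.

If the law is plain, two points share a cell of $j\in\mathcal R$ with probability at most $1/b$. They share a row of $j\notin\mathcal R$ with probability at most $\mathbb E^0[\max_{\rm rows}\mathbb P^0(\text{row}\mid U)]$. This tends to zero, because $\iota_j(Z_j)$ has no atoms given $U$, by Assumption 2. The claim follows, and we may replace $\kappa$ by $\kappa^\circ$ at a cost of $o(1)$.

Next we drop the indicator from $F$. For row edges of a plain law, Assumption 3 gives a common stratum with probability tending to one. For cell edges this probability is at least as large, by Jensen's inequality, since the cells refine the intervals.

Integrating out the remaining noise replaces $\phi_l$ by $g_l=\mathbb E^0[\phi_l\mid U]$. Each point is uniform under a tree law, so at a cost of $o(1)$ we may replace $g_l$ by its averages $\bar g_l$ over the $a$ intervals. The integral of $\kappa^\circ$ is the same for each interval. Therefore

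$$
E\tilde Q=\lambda_{K,m}\int\prod_l\bar g_l+o(1),\qquad\lambda_{K,m}=Km^{K-1}\int\kappa^\circ=O(1),
$$

and $\int\prod_l\bar g_l\to\mathbb E^0[\prod_lg_l]$.

*Step 3: the constant.* Average the moment–cumulant formula over independent $U^{(l)}$ in one interval. This gives

$$
\lambda_{K,m}=Kb^{K-1}\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{I\in\mathcal P}\mu_{|I|},\qquad\mu_p=E[\bar W_0^p]\prod_{j\in\mathcal R}E\Big[\frac{W_{j,1}\cdots W_{j,p}}{\bar W_j^p}\Big].
$$

Here $\mathcal P$ ranges over the partitions of $[K]$, and $\bar W_j$ is the average of $b$ independent weights $W_{j,1},\dots,W_{j,b}$ of mechanism $j$.

By the Taylor expansion used in Lemma 3, each $\mu_p$ is a polynomial in $1/b$ plus $O(b^{-K})$. Since $\lambda_{K,m}$ is bounded, it converges to $K$ times the coefficient of $b^{1-K}$ in the sum. The cumulant $\kappa_K$ enters only through $\mu_K$, in the term $b^{1-K}\kappa_K(1+O(1/b))$. In case (a), the sum is the $K$-th cumulant of $\bar W_0$, which is $b^{1-K}\kappa_K$. ∎

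### E.3 Proof of Corollary 1

*Part 1.* For $t=0,\dots,K-1$, evaluate $\hat Q^{(K)}$ at $AY$, $t$ copies of $1-A$, and $K-1-t$ copies of $1$. Sum over $t$ and divide by $\hat Q^{(K)}(1,\dots,1)$. Since $\mathbb E^0[AY\mid U]=\pi\,\mathbb E^0[Y(1)\mid U]$, the limit is

$$
\mathbb E^0\big[(1-(1-\pi)^K)\,Y(1)\big].
$$

This is within $(1-\epsilon)^K$ of $\mathbb E^0[Y(1)]$. The control arm is symmetric.

*Part 2.* By Assumption 2, $K$ siblings almost surely differ from each other in every coordinate $V_i$, $i\in[d]$. Separated products of open boxes are closed under intersection, cover this set countably, and generate its Borel sets. So (7) determines $\lambda_K$ times the sibling law. If $\lambda_K\neq0$, dividing by the total mass gives the law itself.

Infinitely many sibling laws determine all mixed moments of the random measure $P_U=\mathbb P^0(D\in\cdot\mid U)$, and hence its distribution. Two models on $\mathcal G$ with the same sibling laws can therefore be coupled so that their measures $P_U$ agree almost surely.

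Given $U$, the law of $D$ under the intervention has density $d\nu/dP_U(V_j\in\cdot\mid V_{\mathrm{pa}(j)})$ with respect to $P_U$, by (9) and absolute continuity. This depends only on $P_U$ and $\mathcal G$, so it is the same in the two coupled models. Taking expectations completes the proof. ∎
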